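# Speed and rate of uniform $L_1$-large deviations for delta-sequence density estimators with possibly unbounded Lebesgue constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the $L_1$-error of a delta-sequence density estimator exceeds a level $\lambda$, uniformly over a class of densities. The kernels may change sign and their Lebesgue constants may be unbounded. Under two consistency conditions and a uniform integrability condition, we prove a dichotomy governed by a number $\tau_n$ computed from the kernel and the class. If $\tau_n$ stays away from zero, the probability is exponentially small in $n$. If $\tau_n\to0$, its logarithm is equivalent to $-\lambda n\tau_n$. The theorem of Berrahou and Louani is recovered within the first case. For the Legendre series estimator of degree $m\to\infty$, $m=o(n)$, and a density comparable to $(1-x^2)^\gamma$ with $\gamma>-3/4$, the logarithm is equivalent to $-(3+4\gamma)\sqrt{\pi/32}\,\lambda\,n\,m^{-1/2}\log m$. For the trigonometric series estimator, with the same degrees and a bounded density, the speed is $n$, but the rate depends on the density and has slope $\pi^2/4$ at infinity.

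*AMS subject classifications:* Primary 60F10, 62G07; secondary 42C10, 62G10.

*Keywords and phrases:* Bahadur slope, delta-sequence, $L_1$-distance, large deviations, Lebesgue constant, orthogonal series.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on an open interval $\mathcal X$. A delta-sequence is a family of kernels $\delta_m(x,u)$ whose integral operators approximate the identity on smooth test functions. Given $m=m_n\to\infty$, it defines the estimator
$$f_n(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i),$$
see Walter and Blum [17]. Write $\|\cdot\|$ for the $L_1$-norm. The standard examples differ in the size of their Lebesgue constant $\sup_u\|\delta_m(\cdot,u)\|$.

- (i) *Histograms, Haar series, Fejér means and integrable convolution kernels.* The Lebesgue constant is bounded.
- (ii) *Trigonometric series.* Here $\mathcal X=(-\pi,\pi)$ and $\delta_m(x,u)=D_m(x-u)$, with $D_m(y)=\sin((m+\frac12)y)/(2\pi\sin(y/2))$. The Lebesgue constant is equivalent to $(4/\pi^2)\log m$.
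- (iii) *Legendre series.* Here $\mathcal X=(-1,1)$ and $\delta_m(x,u)=\sum_{j=0}^m(j+\frac12)P_j(x)P_j(u)$. The Lebesgue constant is equivalent to $\sqrt{8m/\pi}$.

Devroye [5] proved exponential bounds for the $L_1$-error of kernel estimators. The exact exponent $g(\lambda)$, recalled below, was found for nonnegative kernels by Louani [11] and for histograms by Beirlant, Devroye, Györfi and Vajda [2]. Lei, Wu and Xie [10] treated nonnegative kernels in $\mathbf R^d$, and Louani [12] studied uniformity in $f$. The closest work is that of Berrahou and Louani [3, Theorem 2.1]. For delta-sequences with bounded Lebesgue constants which are controlled by a partition with $o(n)$ cells, and classes $\Theta$ on which the bias vanishes uniformly, they obtain
$$\lim_{n\to\infty}\ \sup_{f\in\Theta}\frac1n\log P_f(\|f_n-f\|>\lambda)=-g(\lambda).\tag{1.1}$$
All these results concern group (i). Examples (ii) and (iii) are listed in [3] but do not satisfy its hypotheses, and we know of no earlier exact $L_1$-large deviation result for them.

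In this paper we drop both the bound on the Lebesgue constants and the partition. Under the conditions (A₁)–(A₃) of Section 2, we determine when the speed is $n$, and we give the exact logarithmic asymptotics when it is not. In the latter case the rate function is always linear. Its value is the cost of moving a vanishing fraction of the sample to a small set on which the kernel amplifies errors. We then recover (1.1) and, for local kernels and a fixed density, give a necessary and sufficient condition for it. Finally we treat (ii) and (iii), where (1.1) fails. As an application, the $L_1$ goodness-of-fit test has Bahadur slope zero in the linear regime.

We use the relative entropy $D(q|f)=\int q\log(q/f)$ and, for $0<\lambda<2$, the function
$$g(\lambda)=\inf_{0<a\le1-\lambda/2}\Big\{\Big(a+\frac\lambda2\Big)\log\frac{a+\lambda/2}{a}+\Big(1-a-\frac\lambda2\Big)\log\frac{1-a-\lambda/2}{1-a}\Big\},$$
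with $g(0)=0$ and $g=\infty$ on $[2,\infty)$. This is Vajda's function [16]. It is nondecreasing, continuous as a map into $[0,\infty]$, and satisfies $D(q|f)\ge g(\|q-f\|)$.

## 2. Results

Write $\delta_n$ for $\delta_{m_n}$. We assume throughout that $\delta_n$ is jointly measurable and that $L_n=\sup_u\|\delta_n(\cdot,u)\|$ is finite for each $n$. Put
$$T_nq(x)=\int\delta_n(x,u)q(u)\,du,\qquad T_n^*\varphi(u)=\int\varphi(x)\delta_n(x,u)\,dx,$$
and $\mathcal H_n=\{T_n^*\varphi:|\varphi|\le1\}$. The class $\mathcal H_n$ is symmetric and bounded by $L_n$, and $\|T_np\|=\max_{h\in\mathcal H_n}\int hp$ for $p\in L_1$. For a density $q$, let
$$v_n(q)=E_q\|f_n-T_nq\|$$
be the mean stochastic error when the sample is drawn from $q$. We abbreviate $E_fh(X_1)$ to $E_fh$.

Let $\Theta$ be a nonempty class of densities. Our hypotheses are the following.

**(A₁)** $b_n=\sup_{f\in\Theta}\|T_nf-f\|\to0$.

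**(A₂)** For every $r>0$, $\ \omega_n(r)=\sup\{v_n(q):f\in\Theta,\ D(q|f)\le r\}\to0$.

**(A₃)** $\displaystyle\lim_{s\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\Theta,\,h\in\mathcal H_n}E_f\big[|h|\mathbf 1_{\{|h|>s\}}\big]=0$.

Define
$$R_n(\lambda)=-\frac1n\log\sup_{f\in\Theta}P_f(\|f_n-f\|>\lambda),$$
$$I_n(\lambda)=\inf\{D(q|f):f\in\Theta,\ \|T_nq-f\|>\lambda\}.$$
With $k(z)=e^z-1-z$, set
$$\Psi_n(t)=\sup_{f\in\Theta,\,h\in\mathcal H_n}\frac{E_f\,k(t|h|)}{t},\qquad t>0.$$
This function is finite and convex, it tends to $0$ at $0$, and $\Psi_n(t)/t$ is nondecreasing. It is positive as soon as $b_n<1$. Hence, for large $n$, there is a unique $\tau_n>0$ with
$$\Psi_n(\tau_n)=1.$$

Here is our main result. In it, $\Theta$ may depend on $n$.

**Theorem 2.1.** *Assume* (A₁) *and* (A₂).

*(i) For all $\lambda,\varepsilon,r>0$ and $\eta\in(0,1)$, and all large $n$,*
$$R_n(\lambda+\varepsilon)\ge(1-\eta)\min\{r,I_n(\lambda)\},\qquad I_n(\lambda+\varepsilon)\ge(1-\eta)\min\{r,R_n(\lambda)\}.\tag{2.1}$$

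*(ii) If $\tau=\liminf\tau_n>0$, then $\liminf R_n(\lambda)\ge\tau\min\{\lambda^2/4,\lambda/2\}$ for every $\lambda>0$.*

*(iii) If $\tau_n\to0$ and* (A₃) *holds, then $n\tau_n\to\infty$ and, for every $\lambda>0$,*
$$\lim_{n\to\infty}\frac1{n\tau_n}\log\sup_{f\in\Theta}P_f(\|f_n-f\|>\lambda)=-\lambda.\tag{2.2}$$

**Remark 2.1.** The theorem also holds along subsequences, so (ii) and (iii) cover all cases under (A₁)–(A₃). Since $k(z)\le e^z\le2k(z)+2$ for $z\ge0$, the condition $\liminf\tau_n>0$ is equivalent to
$$\limsup_{n\to\infty}\ \sup_{f\in\Theta,\,h\in\mathcal H_n}E_fe^{t|h|}<\infty\quad\text{for some }t>0.\tag{2.3}$$
Under (A₁)–(A₃), condition (2.3) is therefore necessary and sufficient for exponential decay in $n$, at one level $\lambda$ or at all levels.

**Remark 2.2.** Let $(a_n)$ be positive and bounded, and let $J:(0,\infty)\to[0,\infty]$ be continuous. By (2.1), $R_n/a_n\to J$ pointwise if and only if $I_n/a_n\to J$ pointwise. In the same way, continuous bounds on $\liminf I_n$ and $\limsup I_n$ pass to $R_n$.

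From now on $\Theta$ is fixed. To identify the rate $g$ we use two further conditions.

**(B₁)** For every $f\in\Theta$ and every interval $B\subseteq\mathcal X$, $\ T_n^*\mathbf 1_B\to\mathbf 1_B$ in $P_f$-probability.

**(B₂)** For every $r>0$, $\ \limsup_n\sup\{\|T_nq-f\|-\|q-f\|:f\in\Theta,\ D(q|f)\le r\}\le0$.

We call the delta-sequence *local at $f$* if, for every $\varepsilon>0$, the function $u\mapsto\int_{|x-u|>\varepsilon}|\delta_n(x,u)|\,dx$ tends to $0$ in $P_f$-probability.

**Theorem 2.2.** *(i) Under* (A₁)–(A₃) *and* (B₁), *$\limsup R_n(\lambda)\le g(\lambda)$ for all $\lambda>0$. If* (B₂) *also holds, then (1.1) holds for all $\lambda>0$. The hypotheses of* [3, Theorem 2.1] *imply these five conditions.*

*(ii) Let $\Theta=\{f\}$. Assume* (A₁), (A₂), (B₁) *and locality at $f$. Then (1.1) holds for all $\lambda>0$ if and only if*
$$\sup_{h\in\mathcal H_n}E_f\exp\{t(|h|-1)_+\}\to1\quad\text{for every }t>0.\tag{2.4}$$

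### Discussion of the conditions

The first lemma gives simple ways to check (A₁)–(A₃). Part (c) shows that (A₃) is itself a consequence of asymptotic unbiasedness.

**Lemma 2.1.** *(a) If $\sup_nL_n<\infty$, then* (A₃) *holds, and* (A₁)–(A₂) *together are equivalent to $\sup_{f\in\Theta}E_f\|f_n-f\|\to0$.*

*(b) If there are positive probability densities $w_n$ with $\sup_u\int\delta_n(x,u)^2w_n(x)^{-1}dx=o(n)$, then* (A₂) *holds for every $\Theta$.*

*(c) If $\Theta=\{f\}$ and $T_n(f\mathbf 1_B)$ converges in $L_1$ for every Borel set $B$, then* (A₃) *holds.*

For nonnegative kernels with $\int\delta_n(x,u)\,dx=1$, the operator $T_n$ is a contraction, so (B₂) follows from (A₁). For such kernels, under (B₁), uniform consistency alone gives (1.1).

The next lemma computes $\tau_n$ from a critical exponent of integrability. Its suprema are over $f\in\Theta$ and $h\in\mathcal H_n$, and $\Theta$ may again depend on $n$.

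**Lemma 2.2.** *Suppose that $L_n\to\infty$ and that, for some $p>1$,*

*(a) $\sup E_f|h|^{p'}\le L_n^{o(1)}$ for every $p'\in(1,p)$;*

*(b) $\sup P_f(h\ge cL_n)\ge L_n^{-p-o(1)}$ for every $c\in(0,1)$.*

*Then $\tau_n\sim(p-1)L_n^{-1}\log L_n$.*

We now turn to examples (iii) and (ii) of the Introduction.

**Theorem 2.3.** *Let $f_n$ be the Legendre series estimator, with $m\to\infty$ and $m/n\to0$. Let $\gamma>-3/4$ and $c_1,c_2>0$. Let $\Theta$ be relatively compact in $L_1$ and consist of densities with $c_1(1-x^2)^\gamma\le f(x)\le c_2(1-x^2)^\gamma$. Then, for every $\lambda>0$, uniformly in $f\in\Theta$,*
$$\lim_{n\to\infty}\frac{\sqrt m}{n\log m}\log P_f(\|f_n-f\|>\lambda)=-(3+4\gamma)\sqrt{\frac\pi{32}}\;\lambda.$$

For $\gamma=0$, the factor $3$ is $p-1$, where $p=4$ is the upper end of Pollard's interval of mean convergence [13].

**Theorem 2.4.** *Let $f_n$ be the trigonometric series estimator, with $m\to\infty$ and $m/n\to0$. Let $\Theta=\{f\}$, where $f$ is bounded and has conjugate function $\tilde f$. Put $\underline R=\liminf R_n$ and $\overline R=\limsup R_n$. Then*
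$$0<\underline R(\lambda)\le\overline R(\lambda)\le\min\Big\{g(\lambda),\frac{\pi^2}4\lambda\Big\}\quad(\lambda>0),\qquad\lim_{\lambda\to\infty}\frac{\underline R(\lambda)}\lambda=\frac{\pi^2}4,\tag{2.5}$$
*and*
$$\overline R(\lambda)\le\frac{\pi^2\lambda^2}{2\|\tilde f\|^2}\qquad\text{for }0<\lambda<\|\tilde f\|/\pi.\tag{2.6}$$

**Remark 2.3.** If $f$ is uniform on $(-a,a)$, then $\|\tilde f\|\to\infty$ as $a\to0$. Thus, at each level, the trigonometric rate is positive for every bounded density, but its infimum over these densities is zero. It is distribution free at no level. We do not determine its value at a finite level, nor whether $\underline R=\overline R$.

### Application

To test $f\in\Theta$, use $V_n=\inf_{f\in\Theta}\|f_n-f\|$, as in [3]. The $P$-value is $p_n=G_n(V_n)$, where $G_n(\lambda)=\sup_{f\in\Theta}P_f(V_n>\lambda)$.

**Corollary 2.1.** *Assume* (A₁)–(A₃) *and $\tau_n\to0$. Let $f^*$ be a density such that $d=\inf_{f\in\Theta}\|f^*-f\|>0$ and $\|f_n-f^*\|\to0$ in $P_{f^*}$-probability. Then, for every $\varepsilon>0$, with $P_{f^*}$-probability tending to one,*
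$$d-\varepsilon\le-\frac{\log p_n}{n\tau_n}\le d+2+\varepsilon.$$
*If $\Theta$ is a single density, the ratio tends to $d$ in probability.*

**Remark 2.4.** In particular $n^{-1}\log p_n\to0$ in probability, so the Bahadur slope [1] is zero. This applies to the Legendre estimator in the setting of Theorem 2.3.

## 3. Proofs

We often use the entropy inequality $\int\psi q\le D(q|f)+\log E_fe^\psi$, valid for bounded $\psi$. We also use the bounds
$$|E_fh|\le1+b_n,\qquad\|T_nq-f\|\ge\int h(q-f)-b_n\qquad(f\in\Theta,\ h\in\mathcal H_n).$$

We first compare a dependent sample with an independent one. The truncation estimate in the proof is of a classical type, see Johnson and Schechtman [9].

**Lemma 3.1.** *Let $Y_1,\dots,Y_n$ have a joint density. Let $q_i$ be the conditional density of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $\hat q=n^{-1}\sum_iq_i$. If $E\hat q\le Mq$ for a density $q$ and some $M\ge1$, then*
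$$E\Big\|\frac1n\sum_{i=1}^n\delta_n(\cdot,Y_i)-T_n\hat q\Big\|\le20M\,v_n(q).$$

**Proof.** Let $U$ have density $q$. Fix $x$ such that $\xi=\delta_n(x,U)$ is integrable, which is the case for almost every $x$. Let $\xi',\xi_i,\xi_i'$ be independent copies of $\xi$, and put $s=E|\sum_{i\le n}(\xi_i-\xi_i')|$. Then $s\le2nE_q|f_n(x)-T_nq(x)|$. It suffices to show that the martingale sum
$$N=\sum_{i=1}^n\{\delta_n(x,Y_i)-T_nq_i(x)\}$$
satisfies $E|N|\le10Ms$, and then to integrate in $x$. If $s=0$, then $\xi$ is constant and $N=0$. Assume $s>0$.

Let $\chi(t)=E\cos t(\xi-\xi')\in[0,1]$. We have $1-\chi(t)^n\le ts$ for $t>0$. For $t\le1/(2s)$ this gives $\chi(t)^n\ge1/2$, and so $n(1-\chi(t))\le2(1-\chi(t)^n)$. Moreover $\int_0^\infty(1-\chi(t)^n)t^{-2}dt=\pi s/2$. Hence
$$nE\,G(\xi-\xi')\le\pi s,\qquad\text{where }G(y)=\int_0^{1/(2s)}\frac{1-\cos ty}{t^2}\,dt.$$
Choose a real $c$ with $nE\,G(\xi-c)\le\pi s$.

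Since $1-\cos z\ge z^2/3$ for $|z|\le2$, we have $G(y)\ge y^2/(6s)$ for $|y|\le4s$, and $G(y)\ge2|y|/3$ otherwise. Therefore
$$\alpha=nE[(\xi-c)^2;|\xi-c|\le4s]\quad\text{and}\quad\beta=nE[|\xi-c|;|\xi-c|>4s]$$
satisfy $\alpha/(6s)+2\beta/3\le\pi s$.

Split each $\delta_n(x,Y_i)-c$ according to whether its modulus exceeds $4s$, and centre both parts conditionally. The densities of the $Y_i$ sum to at most $nMq$. So the martingale of small parts has second moment at most $M\alpha$, and the other has first absolute moment at most $2M\beta$. Thus
$$E|N|\le M(\sqrt\alpha+2\beta)\le M\Big(\frac s2+\frac\alpha{2s}+2\beta\Big)\le M\Big(\frac12+3\pi\Big)s\le10Ms.\qquad\blacksquare$$

**Proof of Lemma 2.1.** (a) Let $L=\sup_nL_n$. Condition (A₃) is immediate, and (A₁)–(A₂) imply uniform consistency. Conversely, uniform consistency gives $b_n\to0$ by Jensen's inequality, and then $\sup_\Theta v_n(f)\to0$.

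Let $D(q|f)\le r$ and $M>1$. Then $\beta=P_q(q>Mf)\le(r+1)/\log M$. The density $q'=q\mathbf 1_{\{q\le Mf\}}+\beta f$ satisfies $q'\le(M+1)f$ and $\|q-q'\|\le2\beta$. A maximal coupling of the two samples gives $v_n(q)\le v_n(q')+2L\|q-q'\|$. Applying Lemma 3.1 to an independent sample from $q'$, we get
$$\omega_n(r)\le20(M+1)\sup_{f\in\Theta}v_n(f)+\frac{4L(r+1)}{\log M}.$$
Let $n\to\infty$, and then $M\to\infty$.

(b) For every density $q$, two applications of the Cauchy–Schwarz inequality give
$$v_n(q)\le\int\Big(\frac1n\int\delta_n(x,u)^2q(u)\,du\Big)^{1/2}dx\le\Big(\frac1n\sup_u\int\frac{\delta_n(x,u)^2}{w_n(x)}\,dx\Big)^{1/2}.$$

(c) The $L_1$-valued measures $B\mapsto T_n(f\mathbf 1_B)$ are absolutely continuous with respect to $P_f$ and converge setwise. By the Vitali–Hahn–Saks theorem [6, III.7.2], $\sup_n\|T_n(f\mathbf 1_B)\|\to0$ as $P_f(B)\to0$. Splitting $B$ according to the sign of $h$, we see that $E_f[|h|\mathbf 1_B]\to0$ uniformly over $h\in\bigcup_n\mathcal H_n$. As $P_f$ has no atoms, this family is also bounded in $L_1(P_f)$. It is therefore uniformly integrable. ∎

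**Proof of Lemma 2.2.** Write $L=L_n$ and $t=\kappa L^{-1}\log L$ with $\kappa>0$. If $\kappa>p-1$, choose $c<1$ with $c\kappa>p-1$. By (b),
$$\Psi_n(t)\ge t^{-1}k(c\kappa\log L)\,L^{-p-o(1)}=L^{c\kappa+1-p-o(1)}\to\infty.$$

If $\kappa<p-1$, choose $p'\in(1+\kappa,p)$. The function $k(ty)/(ty^{p'})$ is convex in $\log y$, so its maximum on $[1,L]$ is attained at an endpoint. For large $n$ we have $t\le1\le tL$, and hence
$$k(ty)/t\le t+y^{p'}\max\{t,L^{\kappa+1-p'}\},\qquad0\le y\le L.$$
By (a), $\Psi_n(t)\to0$. The result follows because $\Psi_n$ is increasing. ∎

**Proof of Theorem 2.1.** (i) The proof combines Lemma 3.1 with the conditioning and chain rule method of Csiszár [4] and Dupuis and Ellis [7]. Take $n$ so large that $20\,\omega_n(r)\le\eta\varepsilon$.

*The upper bound.* Fix $f\in\Theta$, let $A=\{\|f_n-f\|>\lambda+\varepsilon\}$, and write $P_f(A)=e^{-n\rho}$. We must show that $\rho\ge(1-\eta)\min\{r,I_n(\lambda)\}$, so we may assume $\rho<r$.

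Let $(Y_1,\dots,Y_n)$ have the law of the sample conditioned on $A$. Its entropy relative to the product law is $n\rho$. In the notation of Lemma 3.1, convexity and the chain rule give
$$D(E\hat q|f)\le E\,D(\hat q|f)\le\frac1n\sum_iE\,D(q_i|f)=\rho.$$
Thus $v_n(E\hat q)\le\omega_n(r)$. By Lemma 3.1 and Markov's inequality, with probability at least $1-\eta$ the estimator built on the $Y_i$ lies within $\varepsilon$ of $T_n\hat q$. On this event $\|T_n\hat q-f\|>\lambda$, so that $D(\hat q|f)\ge I_n(\lambda)$. Hence $\rho\ge(1-\eta)I_n(\lambda)$.

*The lower bound.* We may assume $I_n(\lambda+\varepsilon)<r$. Take any $f\in\Theta$ and $q$ with $D(q|f)<r$ and $\|T_nq-f\|>\lambda+\varepsilon$. The event $A'=\{\|f_n-f\|>\lambda\}$ satisfies $P_q(A')\ge1-\omega_n(r)/\varepsilon\ge1-\eta/2$. Data processing gives
$$nD(q|f)\ge P_q(A')\log\frac1{P_f(A')}-\log2\ge\Big(1-\frac\eta2\Big)nR_n(\lambda)-\log2.$$
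Since $\sup_\Theta P_f(\|f_n-f\|>\lambda)\le(b_n+\omega_n(r))/\lambda\to0$, we have $nR_n(\lambda)\to\infty$. For large $n$ the last bound is therefore at least $(1-\eta)nR_n(\lambda)$. Taking the infimum over $f$ and $q$ completes the proof of (2.1).

(ii) If $f\in\Theta$ and $\|T_nq-f\|>\lambda$, some $h\in\mathcal H_n$ satisfies $\int h(q-f)>\lambda-b_n$. Also
$$\log E_fe^{th}\le E_f(e^{th}-1)\le tE_fh+t\Psi_n(t).$$
The entropy inequality now yields
$$I_n(\lambda)\ge t\,(\lambda-b_n-\Psi_n(t)),\qquad t>0.\tag{3.1}$$
For $t=\tau_n\min\{\lambda/2,1\}$ we have $\Psi_n(t)\le t/\tau_n\le\lambda/2$. The claim follows from (3.1) and Remark 2.2.

(iii) By Remark 2.2 it suffices to prove that $I_n(\lambda)/\tau_n\to\lambda$. The assertion $n\tau_n\to\infty$ then follows from $nR_n(\lambda)\to\infty$.

We first show that only large values of $\tau_n|h|$ contribute to $\Psi_n(\tau_n)$. Put
$$S_n(M)=\sup_{f\in\Theta,\,h\in\mathcal H_n}\tau_n^{-1}E_f\big[k(\tau_n|h|);\ \tau_n|h|\le M\big].$$
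Since $k(z)\le z^2e^z$, for every $s>0$ we have
$$S_n(M)\le e^M\Big(\tau_ns^2+M\sup_{f,h}E_f\big[|h|\mathbf 1_{\{|h|>s\}}\big]\Big).$$
By (A₃), $S_n(M)\to0$ for each $M$. We may thus choose $M_n\to\infty$ with $S_n(M_n)\to0$.

*The upper bound.* Let $0<\eta<1$. As $k(ty)/t$ increases with $t$ and $\Psi_n(\tau_n)=1$,
$$\Psi_n((1-\eta)\tau_n)\le S_n(M_n)+\frac1{1-\eta}\sup_{z>M_n}\frac{k((1-\eta)z)}{k(z)}\to0.$$
By (3.1), $\liminf I_n(\lambda)/\tau_n\ge(1-\eta)\lambda$.

*The lower bound.* For large $n$ there are $f\in\Theta$ and $h\in\mathcal H_n$ with $E_f[k(\tau_n|h|);\tau_n|h|>M_n]\ge\tau_n/2$. Replacing $h$ by $-h$ if necessary, we get
$$E_f[e^{\tau_nh}\mathbf 1_B]\ge\tau_n/4,\qquad B=\{\tau_nh>M_n\}.$$
Fix $\lambda'>\lambda$. Let $\nu=\alpha e^{\tau_nh}f\mathbf 1_B$, with $\alpha$ chosen so that $\int h\nu=\lambda'$. Since $h>M_n/\tau_n$ on $B$,
$$\alpha\le4\lambda'/M_n\to0,\qquad\beta:=\int\nu\le\lambda'\tau_n/M_n\to0.$$
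So $q=(1-\beta)f+\nu$ is a density for large $n$. We have $\int h(q-f)=\lambda'-\beta E_fh\to\lambda'$, and therefore $\|T_nq-f\|>\lambda$ eventually.

Outside $B$ we have $q\le f$. On $B$ we have $q\le f+\nu\le2e^{\tau_nh}f$. Consequently
$$D(q|f)\le\int_B(\tau_nh+\log2)(\nu+f)\le\tau_n\Big(1+\frac{\log2}{M_n}\Big)\big(\lambda'+E_f[h\mathbf 1_B]\big).$$
By (A₃), $E_f[h\mathbf 1_B]\to0$. Thus $\limsup I_n(\lambda)/\tau_n\le\lambda'$. Letting $\lambda'\downarrow\lambda$ and $\eta\downarrow0$ finishes the proof. ∎

**Proof of Theorem 2.2.** (i) By Remark 2.2 we may work with $I_n$. Fix $f\in\Theta$, $\lambda<\lambda'<2$ and $0<a\le1-\lambda'/2$. Take an interval $B$ with $P_f(B)=a$. Let $q/f$ be constant on $B$ and on its complement, with $P_q(B)=a+\lambda'/2$.

For $\varphi=2\mathbf 1_B-1$, conditions (B₁) and (A₃) give $T_n^*\varphi\to\varphi$ in $L_1(P_f)$. Since $q/f$ is bounded, $\liminf\|T_nq-f\|\ge\int\varphi(q-f)=\lambda'$. Optimizing over $a$ and letting $\lambda'\downarrow\lambda$ gives $\limsup I_n(\lambda)\le g(\lambda)$. For $\lambda\ge2$ this bound is trivial. Under (B₂) we also have $I_n(\lambda)\ge\min\{r,g(\lambda-o(1))\}$ for every $r$. This proves (1.1).

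Now assume the hypotheses of [3]. Its condition (H₃) is (A₁). Its condition (H₂) bounds $L_n$ and gives (B₁). Its condition (H₄), as used in the proof there, provides for each $\varepsilon>0$ partitions $\mathcal P_n$ with $N_n=o(n)$ cells such that
$$\|f_n-T_nf\|\le\sum_{B\in\mathcal P_n}|\Lambda_n(B)-P_f(B)|+\varepsilon\qquad(f\in\Theta),$$
where $\Lambda_n$ is the empirical measure. For $q$ with $D(q|f)<\infty$, take expectations under $P_q$ to obtain
$$\|T_nq-T_nf\|\le E_q\|f_n-T_nf\|\le\|q-f\|+\sqrt{N_n/n}+\varepsilon.$$
This gives (B₂). With $q=f$ it gives uniform consistency, and Lemma 2.1(a) then gives (A₂) and (A₃).

(ii) Condition (2.4) implies (A₃). Let $D(q|f)\le r$ and $h\in\mathcal H_n$. Truncating $h$ at $\pm1$ and applying the entropy inequality to $q$ and to $f$, we get
$$\int h(q-f)\le\|q-f\|+\frac1t\Big(r+2\log E_fe^{t(|h|-1)_+}\Big).$$
Letting $n\to\infty$ and then $t\to\infty$ proves (B₂), hence (1.1).

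Conversely, assume (1.1) for all $\lambda$. By Remark 2.2, $I_n(2)\to\infty$. Let $h\in\mathcal H_n$ and $s\ge4$, and suppose that $B=\{h>s\}$ has positive probability. The density $q=(1-4/s)f+(4/s)f\mathbf 1_B/P_f(B)$ satisfies $\|T_nq-f\|\ge3-2b_n$, and by convexity $D(q|f)\le-(4/s)\log P_f(B)$. Hence, for large $n$,
$$P_f(h>s)\le\exp\{-sI_n(2)/4\},\qquad s\ge4,\ h\in\mathcal H_n.$$
By the symmetry of $\mathcal H_n$, (2.4) will follow once we show that $\sup_hP_f(h>1+c)\to0$ for every $c>0$.

If this fails, there are $c\in(0,1)$ and $h_n=T_n^*\varphi_n$ with $P_f(h_n>1+c)\ge c$ along a subsequence. Choose $\varepsilon>0$ and a finite partition of $\mathcal X$ into intervals $J$ whose $\varepsilon$-neighbourhoods $J^\varepsilon$ have probability at most $c/4$. Along a further subsequence, one such $J$ satisfies $P_f(J\cap\{h_n>1+c\})\ge c'>0$.

Let $\varphi_n'$ equal $\varphi_n$ on $J^\varepsilon$ and $-1$ elsewhere. By locality, $T_n^*\varphi_n'-h_n\to0$ in probability on $J$. So $B_n=\{T_n^*\varphi_n'>1+3c/4\}$ eventually has probability at least $c'/2$. For $q=f\mathbf 1_{B_n}/P_f(B_n)$ we find $D(q|f)\le\log(2/c')$ and
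$$\|T_nq-f\|\ge\int\varphi_n'(T_nq-f)\ge\Big(1+\frac{3c}4\Big)+\Big(1-\frac c2\Big)>2.$$
This contradicts $I_n(2)\to\infty$. ∎

**Proof of Theorem 2.3.** We use three classical facts.

- The operators $T_n=T_n^*$ are uniformly bounded and converge strongly to the identity on $L_r(-1,1)$, for $4/3<r<4$ (Pollard [13]).
- $\|\delta_m(\cdot,1)\|\sim\sqrt{8m/\pi}$ (Gronwall [8]; see also Qu and Wong [14]).
- $|P_j(\cos\theta)|\le C(1+j\sin\theta)^{-1/2}$ and $|P_j'(\cos\theta)|\le Cj^2(1+j\sin\theta)^{-3/2}$ (Szegő [15, Theorem 7.32.2]).

By the product formula for Legendre polynomials, $\delta_m(x,u)$ is the mean of $\delta_m(z,1)$ at $z=xu+\sqrt{(1-x^2)(1-u^2)}\cos\psi$, with $\psi$ uniform on $(0,\pi)$. If $x$ is uniform on $(-1,1)$, so is $z$. Hence $L_n=\|\delta_m(\cdot,1)\|$.

*A kernel estimate.* Put $x=\cos\theta$, $u=\cos\vartheta$ and $\sigma(\theta)=\sin\theta+1/m$. Let
$$W=(1-x^2)P_m'/(m+1)=xP_m-P_{m+1}.$$
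The Christoffel–Darboux formula takes the form used by Pollard,
$$\delta_m(x,u)=\frac{m+1}2\Big\{P_m(x)P_m(u)+\frac{P_m(x)W(u)-W(x)P_m(u)}{x-u}\Big\}.$$
We have $|P_m(x)|\le C(m\sigma(\theta))^{-1/2}$ and $|W(x)|\le C\sin\theta\,(m\sigma(\theta))^{-1/2}$. Also $|x-u|\ge(\sin\theta+\sin\vartheta)|\theta-\vartheta|/\pi$. Bounding the defining sum term by term gives in addition $|\delta_m(x,u)|\le Cm(\sigma(\theta)\sigma(\vartheta))^{-1/2}$. Together these estimates yield
$$|\delta_m(x,u)|\le\frac{C}{\sqrt{\sigma(\theta)\sigma(\vartheta)}\;(|\theta-\vartheta|+1/m)}.$$
Using $\sin\theta\le\sin\vartheta+|\theta-\vartheta|$, we deduce that
$$\|\delta_m(\cdot,u)\|\le\frac C{\sqrt{\sigma(\vartheta)}}\int_0^\pi\frac{\sin^{1/2}\theta\,d\theta}{|\theta-\vartheta|+1/m}\le C\big(\log m+(1-u^2)^{-1/4}\big)\tag{3.2}$$
and
$$\int\delta_m(x,u)^2(1-x^2)^{3/4}dx\le\frac C{\sigma(\vartheta)}\int_0^\pi\frac{\sin^{3/2}\theta\,d\theta}{(|\theta-\vartheta|+1/m)^2}\le C\,\frac{m\sin^{3/2}\vartheta+1}{\sigma(\vartheta)}\le Cm.\tag{3.3}$$

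*The hypotheses.* Condition (A₂) follows from (3.3) and Lemma 2.1(b), with $w_n$ proportional to $(1-x^2)^{-3/4}$.

Since $\gamma>-3/4$, the envelope $F=c_2(1-x^2)^\gamma$ belongs to $L_r$ for some $r\in(4/3,4)$. Thus $\Theta$ is relatively compact in $L_r$, and Pollard's theorem gives (A₁). The same theorem shows that $\bigcup_n\mathcal H_n$ is bounded in $L_{r'}$, where $r'\in(4/3,4)$ is the conjugate exponent. So
$$E_f[|h|\mathbf 1_{\{|h|>s\}}]\le C\|F\mathbf 1_{\{|h|>s\}}\|_{L_r},$$
which tends to $0$ uniformly as $s\to\infty$. This is (A₃).

*The value of $\tau_n$.* Let $p=4(1+\gamma)>1$. Since $|h(u)|\le\|\delta_m(\cdot,u)\|$, estimate (3.2) gives $E_f|h|^{p'}\le C(\log m)^{p'}$ for $1<p'<p$.

Next, $h=T_n^*(\operatorname{sign}\delta_m(\cdot,1))$ is a polynomial of degree at most $m$, with $|h|\le L_n=h(1)$. Markov's inequality for polynomials gives $|h'|\le m^2L_n$. Hence $h\ge cL_n$ on $[1-(1-c)m^{-2},1]$. For every $f\in\Theta$, this interval has probability at least a constant times $m^{-2(1+\gamma)}=L_n^{-p+o(1)}$. By Lemma 2.2,
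$$\tau_n\sim(3+4\gamma)\frac{\log L_n}{L_n}\sim(3+4\gamma)\sqrt{\frac\pi{32}}\,\frac{\log m}{\sqrt m}.$$
All of this remains valid when $\Theta$ is replaced by $\{f^{(n)}\}$, for an arbitrary sequence $f^{(n)}\in\Theta$. Theorem 2.1(iii) therefore gives the stated limit uniformly in $f$. ∎

**Proof of Theorem 2.4.** The operator $T_n=T_n^*$ is an orthogonal projection converging to the identity on $L_2$, and $f$ is bounded. This gives (A₁), (A₃) and (B₁). Lemma 2.1(b), with $w_n$ uniform, gives (A₂). Theorem 2.2 then yields $\overline R\le g$. The other estimates are proved for $I_n$ and transferred by Remark 2.2.

*The upper bound.* We claim that
$$\sup_n\sup_{h\in\mathcal H_n}\int e^{t|h|}\,du<\infty\qquad\text{for }0<t<\pi^2/4.\tag{3.4}$$
Let $K_m$ be the uniform density on $[-\pi/m,\pi/m]$, extended periodically, and let $\tilde K_m$ be its conjugate. We have $2\pi D_m(y)=\sin(my)\cot(y/2)+\cos(my)$.

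For $2\pi/m\le|y|\le\pi$, the mean value theorem gives $|\tilde K_m(y)-(2\pi)^{-1}\cot(y/2)|\le C/(my^2)$. On $|y|\le2\pi/m$, the integrals of $|D_m|$ and $|\tilde K_m|$ are bounded, because both functions have $L_2$-norm $O(\sqrt m)$. Thus
$$\int_{-\pi}^\pi|D_m(y)-\sin(my)\tilde K_m(y)|\,dy\le C.$$
For $h=T_n^*\varphi$ with $|\varphi|\le1$, it follows that
$$|h|\le C+|\tilde\zeta|,\qquad\zeta=K_m*(\varphi\,e^{-im\,\cdot}).$$
The kernel $K_m$ averages over a full period of $e^{imx}$. Hence, for every real $\alpha$, $|\operatorname{Re}(e^{i\alpha}\zeta)|$ is at most the mean of $|\cos|$, which is $2/\pi$.

Zygmund's theorem [18, Chapter VII, (2.11)] states that $\int e^{s|\tilde\phi|}\le C_s$ for real $\phi$ with $|\phi|\le1$ and $0<s<\pi/2$. Apply it to $\phi=\frac\pi2\operatorname{Re}(e^{2\pi ij/N}\zeta)$ for $j=1,\dots,N$, and use
$$|z|\cos(\pi/N)\le\max_j\operatorname{Re}(e^{2\pi ij/N}z).$$
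This proves the bound in (3.4) for $t<(\pi^2/4)\cos(\pi/N)$, and $N\ge3$ is arbitrary.

Since $f$ is bounded, (2.3) holds, and so $\underline R>0$. By (3.1) we also get $\underline R(\lambda)\ge t\lambda-C(t,f)$ for every $t<\pi^2/4$.

*The lower bound.* Let $\lambda'>\lambda$ and $0<\eta<1$. Divide $\mathcal X$ into $N=\lceil2\pi m/\eta\rceil$ equal intervals. One of them, say $J$, has $P_f(J)\ge1/N$. By translation invariance, some $h\in\mathcal H_n$ takes the value $L_n$ at a point of $J$. Bernstein's inequality $|h'|\le mL_n$ shows that $h\ge(1-\eta)L_n$ on $J$.

Take $\beta=\lambda'/((1-\eta)L_n)$ and $q=(1-\beta)f+\beta f\mathbf 1_J/P_f(J)$. Then $\int h(q-f)\ge\lambda'-o(1)$ and
$$D(q|f)\le\beta\log N\to\frac{\pi^2\lambda'}{4(1-\eta)}.$$
Hence $\overline R(\lambda)\le\pi^2\lambda/4$, which completes the proof of (2.5).

For (2.6), fix $\alpha$ with $\pi\lambda/\|\tilde f\|<\alpha<1$. Let $\mu_m=E_f\cos(mX_1)$, which tends to $0$. For large $m$, the function $q=f\,(1+\alpha(\cos mx-\mu_m))$ is a density, and
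$$D(q|f)\le\alpha^2\operatorname{Var}_f(\cos mX_1)\to\alpha^2/2.$$
Write $f=\sum_j\hat f(j)e^{ijx}$ and $F=\sum_{j\le0}\hat f(j)e^{ijx}$, so that $\operatorname{Im}F=-\tilde f/2$. Then
$$T_n(f\cos mx)=\operatorname{Re}\Big(e^{imx}\sum_{j=-2m}^0\hat f(j)e^{ijx}\Big).$$
The sum tends to $F$ in $L_2$. Approximating $F$ by step functions, we see that $\|\operatorname{Re}(e^{imx}F)\|\to(2/\pi)\|F\|\ge\|\tilde f\|/\pi$. Therefore $\liminf\|T_nq-f\|\ge\alpha\|\tilde f\|/\pi>\lambda$, and $\limsup I_n(\lambda)\le\alpha^2/2$. Letting $\alpha\downarrow\pi\lambda/\|\tilde f\|$ proves (2.6). ∎

**Proof of Corollary 2.1.** For every $f\in\Theta$ we have $\|f_n-f\|-2\le V_n\le\|f_n-f\|$. Hence
$$R_n(\lambda)\le-n^{-1}\log G_n(\lambda)\le R_n(\lambda+2),$$
with equality on the left when $\Theta=\{f\}$. Under $f^*$, $V_n\to d$ in probability. Since $G_n$ is nonincreasing, the assertions follow from (2.2). ∎
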